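# Robust Pseudo-Markets with Advance Reservations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to share reusable public resources without money when agents book ahead. Each agent's demands are i.i.d. across rounds. A demand is for a specific interval of future rounds, and it must be confirmed or refused on arrival. We ask what fraction of her *ideal utility* every agent can be guaranteed over a long horizon, whatever the others do. For one item and demands that start immediately, Banerjee, Fikioris and Tardos showed that the answer is $1/2$.

For every finite menu of permitted lead times and durations, and any number $L$ of identical items, we determine the optimal fraction within a factor of $18$. The guarantee comes from a flat-price pseudo-market that divides the calendar into zones. When the menu consists of all durations and lead times up to $k$, the answer is governed by $x=L/\ln k$. As $x\to0$ it is $(1+o(1))\,x\ln(1/x)$, which for one item is $(1+o(1))\ln\ln k/\ln k$, and our pseudo-market attains the leading constant. For $x\ge1$ it is $1-\Theta(1/\sqrt x)$, attained by a second, computationally inefficient mechanism. Our impossibility results hold for all mechanisms, even with truthful agents.

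## 1 Introduction

This paper asks how much a fair share of a public resource is worth once its users may book ahead. Think of a telescope or a sequencing machine used by many research groups. Three features of such facilities matter here.

- *Varying notice:* An eclipse is known years in advance, and a supernova only once it is under way.
- *Unbroken intervals:* An experiment needs the instrument from start to finish, and experiments differ greatly in length.
- *Prompt confirmation:* A group that must prepare samples or arrange travel needs a firm answer when it asks.

Banerjee, Fikioris and Tardos [BFT23] showed how to share such a resource using artificial credits. In their pseudo-market every agent can secure half of her ideal utility, which is the utility she could get from her fair share without competition. No mechanism does better for a single item. They note in passing that an adversary able to reserve alternate rounds in advance would shut out an agent with two-round demands. Their model excludes this, because every reservation starts in the round in which it is made. We study what can be guaranteed without that restriction.

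A price per round no longer protects the agents. Suppose one item is offered for $T$ rounds, the agents hold $T$ credits in total, and a booked round costs $r$. If $r>k/2$, an agent can afford less than a $2/k$ fraction of her share. If $r\le k/2$, a coalition with half the credits can book every $k$-th round in advance. An agent who needs $k$ consecutive rounds without notice then never finds them free. The mechanism therefore has to control where bookings go as well as what they cost.

### 1.1 Overview of our results and techniques

The *shape* of a demand is a pair $(D,K)$: it starts $D$ rounds after it arrives and lasts $K$ rounds. The facility permits a finite *menu* $M$ of shapes and has $L$ items. Let $\lambda^\star(M,L)$ be the best fraction of ideal utility that a mechanism can guarantee to every agent with i.i.d. demands, against arbitrary behavior of the others, as $T\to\infty$.

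We say that $(D',K')$ *$R$-fragments* $(D,K)$ if $\min\{K,\,D'-D\}>RK'$. For large $R$, the first shape is much shorter than the second and is booked much earlier. Let $h_R$ be the largest number of shapes in a sequence from $M$ in which each $R$-fragments the next, and define

$$\chi(M,L)=\min_{R\in\{0,1,2,\dots\}}\left(\frac{h_R}{L}+R+2\right).$$

Our contributions are the following.

- In Section 5 we show that the **Zoned Pseudo-Market** guarantees a $1/\chi$ fraction of ideal utility. The additive loss is $O(\sqrt T)$ for a fixed menu (Theorem 5.3). Shapes that fragment one another are placed in different zones of the calendar, and agents earmark their credits for zones in advance. Each zone is enlarged by the most blocking that its credits can buy.

- In Section 6 we prove that no mechanism guarantees more than $18/\chi$, for any menu and any $L$ (Theorem 6.1). This identifies exactly which families of booking rules admit a constant guarantee. When the menu consists of all durations and lead times up to $k$ and $x=L/\ln k\to0$, we obtain the sharp value $(1+o(1))\,x\ln(1/x)$ (Theorem 6.2). Both proofs charge the demands served at each time scale to the growth of the peak load at that scale.

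- In Section 7 we show that $1-\lambda^\star=\Theta(1/\sqrt{1+x})$ for the same menus (Theorem 7.1). For these menus, a constant guarantee is thus possible exactly when $L=\Omega(\log k)$, and a guarantee tending to $1$ exactly when $L/\log k\to\infty$. The mechanism used here has exponential size and needs a very long horizon.

### 1.2 Paper Outline

Section 2 discusses earlier work. Section 3 gives the model and the mechanism, and Section 4 the benchmark. Sections 5 and 6 contain the guarantee and the matching impossibility results. Section 7 treats facilities with many items, with proofs in Appendix A.

## 2 Related Literature

Our question connects robust allocation without money to online allocation of intervals.

Ideal utility was introduced by Gorokh, Banerjee and Iyer [GBI21] for single-round demands. Their guarantee of $1/2$ was improved in [Lin+25a, Lin+25b], and the work of Csóka [Csó25] implies the optimal $1-1/e$. Multi-round demands are studied in [BFT23, FBT25], and single-round jobs that can wait in a queue in [Lin+26]. None of these allocation models has advance reservations. From [BFT23] we take the principle that a minimum price limits how much the other agents can block.

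There are also general tools for making an allocation rule robust to misreports. They include linked quotas [JS07], their history-dependent form [ET13], and guaranteed-utility mechanisms with reported priors [Csó25]. Our Lemma A.1 is a version of these ideas. Such tools do not determine which guarantees are feasible in the first place.

The order $\log k/\log\log k$ is familiar from prophet inequalities for intervals. Im and Wang [IW11] proved a lower bound of this order on the competitive ratio, and the idea of presenting short intervals before long ones comes from that literature. The closest work is by Chawla, Miller and Teng [CMT19], who match this bound by grouping length scales and posting bundle prices. With $L<\log k$ copies they prove a ratio of $O\big(\frac{\log k}{L(\log\log k-\log L)}\big)$ and a lower bound of $\Omega\big(\frac{\log k}{L\log\log k}\big)$. They ask whether the trade-off with supply extends to ratios near $1$. Item prices achieve such ratios when supply is polynomial in $k$ [Cha+17].

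These pricing results allow more general demands than ours, but they use money and known distributions, and they bound total welfare. We protect each agent against adversarial opponents, with no money and no knowledge of distributions. In our model we also obtain the leading constant, matching bounds in $L$, the rate of approach to $1$, and a characterization for every menu. We do not resolve the question of [CMT19] for posted prices.

Without strategic agents, advance reservations have been studied in loss systems [LS15], and contention resolution for reusable resources in [ANN26]. In Appendix A we use the duality between weighted objectives and per-request guarantees, as in Lee and Singla [LS18].

## 3 Advance Reservations and Pseudo-Markets – Basic Setting

### 3.1 Booking Reusable Public Resources

There are $n$ agents, $L$ identical items and $T$ rounds. Agent $i$ has a fair share $\alpha_i>0$, and $\sum_i\alpha_i=1$. A shape is a pair of integers $\theta=(D_\theta,K_\theta)$ with $D_\theta\ge0$ and $K_\theta\ge1$. The menu $M$ is a finite nonempty set of shapes. We write $k=\max_{\theta\in M}K_\theta$ and $\ell=\max_{\theta\in M}(D_\theta+K_\theta)$.

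In round $t$, agent $i$ privately draws a type $(V,\theta)\in[0,1]\times M$ from a distribution $\mathcal F_i$, independently across agents and rounds. This is a demand for the interval

$$J(t,\theta)=[\,t+D_\theta,\ t+D_\theta+K_\theta-1\,].$$

The demand is *served* if, by the end of round $t$, it has been irrevocably promised an item for this whole interval. The agent then gains $VK_\theta$. Otherwise the demand is lost.

Served intervals must lie in $[1,T]$, and no round may belong to more than $L$ of them. Under this condition, every interval finds a free item when it starts. Our impossibility results use only this constraint and the fact that future types are unknown. In particular, they cover mechanisms that let agents hold items speculatively.

With one item and zero lead times, this is the setting of [BFT23]. With several items, we differ from them in allowing an agent to serve overlapping demands on different items.

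### 3.2 An Artificial Currency Mechanism with Zones

Fix $R\ge0$, and write $\theta'\prec_R\theta$ if $\theta'$ $R$-fragments $\theta$. Lead times strictly decrease along this relation, so it has no cycles. Put $\theta$ in *class* $j$ if the longest sequence $\theta_1\prec_R\dots\prec_R\theta$ in $M$ has $j$ shapes. There are $h_R$ classes, and no shape $R$-fragments a shape in its own class.

A *slot* is a pair (item, round). The price of a slot is

$$r=h_R+R+1\ \text{ if }L=1,\qquad r=h_R/L+R+2\ \text{ if }L\ge2.\tag{1}$$

> **Zoned Pseudo-Market**
>
> 1. Agent $i$ receives $\alpha_iLT$ credits. Before round 1 she divides them among $h_R$ wallets, one per class. Let $w_j$ be the fraction of all credits placed in class-$j$ wallets.
> 2. Set $b_j=(1+R)w_jL/r$. Let $n_j$ be the least positive integer with $b_j+n_j/r\le n_j$, and set $z_j=b_j+n_j/r$.
> 3. List the $LT$ slots item by item, each item in time order. Give each class $j$ a *zone* of $\lfloor z_jT\rfloor$ consecutive slots of this list, disjoint from the other zones.
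> 4. In each round $t$ the agents take turns in a fixed order, and each may request one shape. A shape $\theta$ of class $j$ is *available* if some item has all its slots in $J(t,\theta)$ unbooked and inside zone $j$. The request is booked if $\theta$ is available and the agent can pay $rK_\theta$ credits from her class-$j$ wallet. She is then charged this amount.

The zones always fit. If $L=1$, then $b_j\le1-1/r$, so $n_j=1$ and $\sum_jz_j=(1+R+h_R)/r=1$. If $L\ge2$, we use $n_j\le1+b_jr/(r-1)$ to get

$$\sum_jz_j\le\frac{h_R}{r}+\frac{r}{r-1}\sum_jb_j\le\frac{h_R+(1+R)L}{r-1}=L.$$

## 4 Individual Agent Benchmarks: Ideal Utility with Lead Times

Following [GBI21, BFT23], we compare an agent's utility with what she could get alone from her fair share.

**Definition 4.1 (Ideal utility).** Let agent $i$ use the $L$ items alone for $H$ rounds, deciding on each demand when it arrives. Require the expected total length of her served demands to be at most $\alpha_iLH$. Her *ideal utility* $v_i^\star$ is the limit superior, as $H\to\infty$, of her optimal expected utility per round.

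Averaging her acceptance probabilities over the rounds shows that

$$v_i^\star\le\bar v_i:=\max_{\pi:[0,1]\times M\to[0,1]}\Big\{\mathbb E[VK_\theta\,\pi(V,\theta)]\ :\ \mathbb E[K_\theta\,\pi(V,\theta)]\le\alpha_iL\Big\}.\tag{2}$$

All our guarantees hold against the larger benchmark $\bar v_i$.

Fix an optimal $\pi$ in (2). The agent marks each demand as *wanted* with probability $\pi(V,\theta)$. Let $q_\theta$ be the probability that her demand in a round is wanted and has shape $\theta$. Let $y_\theta$ be the mean of $V$ given this event, or $0$ if $q_\theta=0$. Then

$$\sum_\theta q_\theta K_\theta\le\alpha_iL,\qquad\sum_\theta q_\theta K_\theta y_\theta=\bar v_i.$$

**Definition 4.2 (Optimal guarantee).** A fraction $\lambda$ is *achievable* for $(M,L)$ if, for every $n$ and all shares, there are mechanisms for each horizon $T$ with the following properties. They do not depend on the type distributions. Every agent $i$, for every $\mathcal F_i$, has a strategy with expected utility at least $\lambda v_i^\star T-o(T)$ against all strategies of the others. We write $\lambda^\star(M,L)$ for the supremum of the achievable fractions.

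The other agents may collude and observe the whole history. They do not see agent $i$'s current or future types.

## 5 The Zoned Pseudo-Market: Robustness Guarantees

We fix one agent, Alice, and drop her subscript. She uses the following strategy.

> **Robust Booking Policy**
>
> - For each shape $\theta$, put $q_\theta K_\theta T$ credits in the wallet of its class. Put any remaining credits anywhere.
> - Request every wanted demand of shape $\theta$ until $\lfloor q_\theta T/r\rfloor$ such demands have been booked.

She can always afford her requests. We first bound the harm that one booking can do within its class.

**Lemma 5.1.** Suppose $\theta'=(D',K')$ does not $R$-fragment $\theta=(D,K)$. For every $t'$, at most $(1+R)K'$ rounds $t\ge t'$ satisfy $J(t,\theta)\cap J(t',\theta')\ne\emptyset$.

*Proof.* Such a round satisfies

$$\max\{0,\,D'-D-K+1\}\le t-t'\le D'-D+K'-1.$$

If this range is nonempty, it contains at most $K'+\min\{K,D'-D\}\le(1+R)K'$ integers. ∎

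It follows that every shape is often available, however the credits are spent.

**Lemma 5.2.** In every play of the mechanism, each shape is still available at the end of at least $T/r-2\ell$ rounds.

*Proof.* Let $\theta$ be in class $j$. Since $z_j\le n_j$, zone $j$ has at most $n_j$ slots in each round. It consists of at most $n_j+1$ runs of consecutive rounds, each on a different item.

Call $(e,t)$ a *candidate* if $t\in[1,T]$ and the zone contains the slots of item $e$ throughout $J(t,\theta)$. A run of length $P$ gives at least $P-\ell+1$ candidates. There are therefore at least $z_jT-2n_j\ell$ candidates.

A candidate $(e,t)$ is *spoiled* if a booking made on item $e$ by the end of round $t$ meets $J(t,\theta)$. Only class-$j$ bookings can do this, and their total length is at most $w_jLT/r$. By Lemma 5.1 they spoil at most $b_jT$ candidates. At least $n_j(T/r-2\ell)$ candidates remain, and at most $n_j$ of them share a value of $t$. ∎

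**Theorem 5.3.** Consider the Zoned Pseudo-Market with any $R\ge0$ and the price $r$ in (1). Whatever the other agents do, the Robust Booking Policy gives Alice expected utility at least

$$\bar v\left(\frac Tr-2\ell\right)-2k\sqrt{|M|\,T}.$$

In particular, $\lambda^\star(M,L)\ge1/\chi(M,L)$.

The other agents can choose in which rounds a shape is available, but they must do so before seeing Alice's demand. Only the number of such rounds matters to her.

*Proof.* Fix $\theta$ and let $A=\max\{0,\lceil T/r-2\ell\rceil\}$. By Lemma 5.2, there are always at least $A$ rounds in which $\theta$ is available at Alice's turn. Whether a round has this property is independent of her type in that round, given the past. Hence the number $X$ of wanted demands of shape $\theta$ in the first $A$ such rounds is $\mathrm{Binomial}(A,q_\theta)$.

Alice books at least $\min\{X,\lfloor q_\theta T/r\rfloor\}$ demands of shape $\theta$. We have $\mathbb E|X-\mathbb EX|\le\sqrt{q_\theta T}$, and $\lfloor a\rfloor\ge a-\sqrt a$ for $a\ge0$. So her expected number of such bookings is at least

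$$q_\theta(T/r-2\ell)-2\sqrt{q_\theta T}.$$

Whether a wanted demand of shape $\theta$ is booked depends only on the history before her turn. Each booking therefore contributes $y_\theta K_\theta\le k$ in expectation. Summing over $\theta$ and using $\sum_\theta\sqrt{q_\theta}\le\sqrt{|M|}$ gives the bound. ∎

**Remark 5.4.** With one item, the theorem shows that several booking rules keep a constant guarantee, however much durations vary.

- If all shapes have the same lead time, then $h_0=1$. We recover the $1/2$ of [BFT23].
- If a longer shape never has a smaller lead time than a shorter one, then $h_1=1$. The guarantee is $1/3$.
- If $D_\theta\le\gamma K_\theta$ for all shapes, then $h_\gamma=1$. The guarantee is $1/(\gamma+2)$.

## 6 Impossibility Results for Advance Reservations

We now show that the Zoned Pseudo-Market is within a constant factor of the best mechanism on every menu.

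**Theorem 6.1.** For every menu $M$ and every $L\ge1$,

$$\frac1{\chi(M,L)}\le\lambda^\star(M,L)\le\frac{18}{\chi(M,L)}.$$

For menus that cap the duration, the lead time and their ratio, it also attains the leading constant when items are few. For positive integers $k,d,\gamma$, let

$$M(k,d,\gamma)=\{(D,K):\ K\le k,\ D\le d,\ D\le\gamma K\}.$$

**Theorem 6.2.** Let $\kappa=\min\{k,d,\gamma\}\ge2$ and $x=L/\ln\kappa$. As $x\to0$,

$$\lambda^\star\big(M(k,d,\gamma),L\big)=(1+o(1))\,x\ln(1/x),$$

and the Zoned Pseudo-Market attains this. In particular, for one item the optimal guarantee is $(1+o(1))\ln\ln\kappa/\ln\kappa$ as $\kappa\to\infty$.

### 6.1 The instances

Take shapes $\theta_j=(D_j,K_j)\in M$ for $j=1,\dots,m$, and set $\rho=L/m$. There are $n>L$ agents with equal shares, divided into $m$ equal groups. An agent in group $j$ has type $(1,\theta_j)$ with probability $L/(nK_j)$, and value $0$ otherwise. We call the demands of value $1$ *jobs*. Group $j$ receives $\rho/K_j$ jobs per round in expectation.

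On her own, an agent could serve each job that has no other job of hers in the preceding $K_j-1$ rounds. Hence $v^\star\ge(L/n)(1-L/n)$.

Suppose $\lambda$ is achievable, and let every agent play her guaranteeing strategy. Let $c_j$ be the expected number of served group-$j$ jobs divided by $T\rho/K_j$. Then, as $T\to\infty$,

$$c_j\ge\lambda(1-L/n)-o(1)\quad\text{for every }j.\tag{3}$$

We always let $T\to\infty$ first and then $n\to\infty$. Since $c_j\le1$, this already gives $\lambda^\star\le1$. To avoid boundary cases, we extend the arrivals independently to all integer rounds. The additional jobs are never served.

In the next lemma, the jobs of each group are much shorter than those of the next group and are booked earlier. Serving a fraction $c_j$ of group $j$ then makes about $c_j$ items useless to later groups, although the group occupies only $c_j\rho$ items on average.

**Lemma 6.3.** Let $1=G_0,G_1,\dots,G_m$ be positive integers, each dividing the next, with $K_j\ge2G_{j-1}-1$ for all $j$. Set $\nu_j=\rho G_j/K_j$ and $\nu=\min_j\nu_j$.

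(a) If $D_j-D_{j+1}\ge2G_j$ for all $j<m$, then $\lambda^\star\le\rho+2/\sqrt\nu$.

(b) If $D_j-D_{j+1}\ge2G_m$ for all $j<m$ and $\nu\ge1$, then $\lambda^\star\le(1+\varepsilon)\rho+e^{-\varepsilon^2\nu/6}$ for every $\varepsilon\in(0,1]$.

*Proof.* For each $j$, partition the integers into *level-$j$ cells* of length $G_j$, so that the partitions are nested. The *anchor* of a group-$j$ job is the first level-$(j-1)$ cell that starts at or after the start of its interval. Since $K_j\ge2G_{j-1}-1$, the interval contains the anchor.

For a level-$(j-1)$ cell $u$, let $N(u)$ be the number of group-$j$ jobs anchored at $u$, and let $a(u)$ be the number of these that are served. Set $H=0$ on level-$0$ cells. For a level-$j$ cell $P$ with children $u_1,\dots,u_b$ in time order, define

$$H(P)=\max_i\big(H(u_i)+a(u_i)\big),\qquad\Delta(P)=H(P)-\frac1b\sum_iH(u_i).$$

Following maximizing children downward, we reach a round that lies in at least $H(P)$ served intervals. Thus $H(P)\le L$.

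Consider the level-$m$ cells that meet $[1,T]$. Let $\delta_j$ be the average of $\mathbb E\Delta(P)$ over the level-$j$ cells inside them. These averages telescope, so

$$\sum_j\delta_j\le L.\tag{4}$$

Now fix a level-$j$ cell $P$. The jobs anchored at a child $u=[s,s+G_{j-1})$ arrive in the *window* $(s-G_{j-1}-D_j,\ s-D_j]$. The children's windows are consecutive and disjoint. The count $N(u)$ is independent of everything before its window. It has mean $\mu=\nu_j/b$ and variance at most $\mu$.

*Part (a).* For $j\ge2$, every job that affects $H(u)$ arrives before round $s+G_{j-1}-D_{j-1}\le s-G_{j-1}-D_j$. So $H(u)$ is determined before the window of $u$. For $j=1$ this is trivial.

Call $u_i$ *low* if $H(u_i)<H(u_{i'})+a(u_{i'})$ for some $i'<i$. This too is determined before the window of $u_i$. Let $i^*$ be the last index such that $u_{i^*}$ is not low and $a(u_{i^*})\ge1$, with $i^*=0$ if there is none. Let $S$ consist of the low children together with $u_1,\dots,u_{i^*}$.

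Every child with $a(u)\ge1$ is in $S$. Every $u\in S$ has $H(u)\le H(P)-1$. For low children this is immediate, and for $i\le i^*$ we have $H(u_i)\le H(u_{i^*})<H(P)$. Hence $|S|\le b\Delta(P)$, and

$$\sum_ia(u_i)\le\sum_{u\in S}N(u)\le\nu_j\Delta(P)+\sum_{u_i\text{ low}}\big(N(u_i)-\mu\big)+\sum_{\substack{i\le i^*\\u_i\text{ not low}}}\big(N(u_i)-\mu\big).$$

The sum over low children has mean zero. The last sum is at most the maximum of a martingale that starts at zero and has variance at most $\nu_j$. By Doob's $L^2$ inequality, its expectation is at most $2\sqrt{\nu_j}$.

Summing over $P$ gives $c_j\le\delta_j+2/\sqrt\nu+o(1)$. Averaging over $j$ and using (3) and (4) proves (a).

*Part (b).* With the larger gaps between lead times, the same timing calculation shows that all of $H(u_1),\dots,H(u_b)$ are determined before the window of $u_1$. Now call a child *low* if its $H$-value is below the largest of these values. Let $f$ be the fraction of children that are low. Let $E$ be the event that some child which is not low has $a(u)\ge1$. Then $\Delta(P)\ge f+\mathbb 1_E$.

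Writing $N=\sum_iN(u_i)$, we have

$$\sum_ia(u_i)\le\sum_{u\text{ low}}N(u)+(1+\varepsilon)\nu_j\mathbb 1_E+\big(N-(1+\varepsilon)\nu_j\big)^+.$$

The first term on the right has mean $\nu_j\mathbb Ef$. By Cauchy–Schwarz and the Chernoff bound, the last term has mean at most

$$\sqrt{\operatorname{Var}(N)\,\mathbb P[N>(1+\varepsilon)\nu_j]}\le\sqrt{\nu_j}\,e^{-\varepsilon^2\nu_j/6}.$$

Therefore $c_j\le(1+\varepsilon)\delta_j+e^{-\varepsilon^2\nu/6}+o(1)$, and we conclude as before. ∎

### 6.2 Proofs of the theorems

*Proof of Theorem 6.1.* The lower bound is Theorem 5.3. Since $\lambda^\star\le1$, we may assume $\chi>18$. Let $R=\lfloor\chi/2\rfloor-2\ge\chi/3$. The definition of $\chi$ gives $h_R\ge L\chi/2$.

Take every fourth shape of a longest $\prec_R$-sequence, starting with the first, and keep $m=\lceil L\chi/8\rceil$ of them. Then $4/\chi\le\rho\le8/\chi$. Each step of the original sequence multiplies the duration by more than $R$. The last of the four steps between two kept shapes thus lowers the lead time by more than $R^4K_j$. So

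$$K_{j+1}>R^4K_j,\qquad D_j-D_{j+1}>R^4K_j.$$

For $j\ge1$, let $G_j$ be the largest power of two not exceeding $R^4K_j/2$. Lemma 6.3(a) applies, with $\nu\ge\rho R^4/4\ge\chi^3/81$. We get $\lambda^\star\le8/\chi+18/\chi^{3/2}\le18/\chi$. ∎

*Proof of Theorem 6.2.* Let $\Lambda=\ln(1/x)$. Then $\Lambda\to\infty$ and $\Lambda\le\ln\ln\kappa$.

For the guarantee, consider a sequence $\theta_1\prec_R\dots\prec_R\theta_h$ with $h\ge2$ and $R>1$. It satisfies $K_h>R^{h-1}K_1$ and $D_1\ge D_{h-1}-D_h>R^{h-1}K_1$. Hence $R^{h-1}$ is smaller than each of $k$, $d$ and $\gamma$, so $h_R\le1+\ln\kappa/\ln R$. With $R=\lceil1/(x\Lambda^2)\rceil$ we obtain

$$r\le\frac1{x\ln R}+R+3=\frac{1+o(1)}{x\Lambda},$$

and Theorem 5.3 gives the guarantee.

For the impossibility, set

$$b=\lceil\Lambda/x\rceil,\qquad m=\left\lfloor\frac{\ln\kappa-\ln(2\ln\kappa)}{\ln b}\right\rfloor=(1+o(1))\frac{\ln\kappa}{\Lambda}.$$

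Take $G_j=b^j$, $K_j=2b^{j-1}$ and $D_j=2(m-j)b^m$. Since $2mb^m\le\kappa$, all these shapes are in the menu. We have $\rho=(1+o(1))x\Lambda$ and $\nu=\rho b/2=(1/2+o(1))\Lambda^2$.

For fixed $\varepsilon$, it follows that $e^{-\varepsilon^2\nu/6}=o(e^{-\Lambda})=o(x)$. Lemma 6.3(b) gives $\lambda^\star\le(1+\varepsilon+o(1))x\Lambda$. Since $\varepsilon$ is arbitrary, this completes the proof. ∎

## 7 Advance Reservations with Many Items

The guarantee in Theorem 5.3 never exceeds $1/2$. With many items, one can hope to give every agent almost all of her ideal utility. The next theorem determines how many items this takes when lead times may be as long as durations.

**Theorem 7.1.** There is an absolute constant $C$ such that the following holds. Let $d\ge k\ge2$, $M=\{0,\dots,d\}\times\{1,\dots,k\}$, $L\ge1$ and $x=L/\ln k$. Then

$$\frac1{30\sqrt{1+x}}\le1-\lambda^\star(M,L)\le\frac C{\sqrt{1+x}}.$$

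Thus, for small $\varepsilon$, a guarantee of $1-\varepsilon$ on these menus takes $\Theta(\varepsilon^{-2}\log k)$ items.

For the impossibility, we spread the demand over $\Theta(\log k)$ time scales, each with load $\rho$. A search through the calendar gains about $\sqrt\rho$ extra demand at every scale. The mechanism must decide on short jobs before it can know where the search will go.

For the guarantee, agents declare their request rates, and history-dependent quotas hold them to these rates. It then suffices to find a good admission rule for independent requests. We construct one by separating requests according to duration and weight. The quota system has exponential size, so this is an existence result. Both proofs are in Appendix A.

## References

[ANN26] M. R. Aminian, R. Niazadeh, P. Nuti. Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation. arXiv:2603.21532.

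[BFT23] S. Banerjee, G. Fikioris, É. Tardos. Robust pseudo-markets for reusable public resources. EC 2023. arXiv:2302.09127.

[Cha+17] S. Chawla, N. Devanur, A. Holroyd, A. Karlin, J. Martin, B. Sivan. Stability of service under time-of-use pricing. STOC 2017.

[CMT19] S. Chawla, J. B. Miller, Y. Teng. Pricing for online resource allocation: Intervals and paths. SODA 2019. arXiv:1708.00043.

[Csó25] E. Csóka. Prior-free collusion-proof dynamic mechanisms. arXiv:2511.15727.

[ET13] J. Escobar, J. Toikka. Efficiency in games with Markovian private information. *Econometrica*, 2013.

[FBT25] G. Fikioris, S. Banerjee, É. Tardos. Beyond worst-case online allocation via dynamic max-min fairness. EC 2025. arXiv:2310.08881.

[GBI21] A. Gorokh, S. Banerjee, K. Iyer. The remarkable robustness of the repeated Fisher market. EC 2021.

[IW11] S. Im, Y. Wang. Secretary problems: Laminar matroid and interval scheduling. SODA 2011.

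[JS07] M. Jackson, H. Sonnenschein. Overcoming incentive constraints by linking decisions. *Econometrica*, 2007.

[Lin+25a] D. X. Lin, D. Hall, G. Fikioris, S. Banerjee, É. Tardos. Online resource sharing: Better robust guarantees via randomized strategies. arXiv:2505.13824.

[Lin+25b] D. X. Lin, G. Fikioris, S. Banerjee, É. Tardos. Robust resource allocation via competitive subsidies. arXiv:2511.09934.

[Lin+26] D. X. Lin, C. Onyeze, G. Fikioris, S. Banerjee, É. Tardos. Non-monetary mechanisms for stochastic scheduling via sampled pairwise externality compensation. arXiv:2610.25067.

[LS15] R. Levi, C. Shi. Dynamic allocation problems in loss network systems with advanced reservation. arXiv:1505.03774.

[LS18] E. Lee, S. Singla. Optimal online contention resolution schemes via ex-ante prophet inequalities. ESA 2018. arXiv:1806.09251.

## A Missing proofs from Section 7

### A.1 The impossibility

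We use the instance of Section 6.1 with

$$m=\max\{1,\lfloor(\ln k)/4\rfloor\},\qquad K_j=2\cdot4^{j-1},\qquad D_j=4(m-j)K_m.$$

All durations and lead times are at most $k$, and $\rho\le8x$. Below, the *start* of a job is the first round of its interval.

Choose $s_m$ uniformly from $[1,T]$, independently of the play. For $j=m,\dots,1$, let $A_j^0$ and $A_j^1$ count the group-$j$ jobs that start in the two *test ranges*

$$(s_j-K_j/2,\ s_j]\qquad\text{and}\qquad(s_j+K_j/2,\ s_j+K_j].$$

Set $s_{j-1}=s_j+K_j$ if $A_j^1>A_j^0$, and $s_{j-1}=s_j$ otherwise. We bound from below the expected number of served jobs containing $s_0$.

*Jobs containing $s_0$.* These are, in group $j$, the jobs starting in $(s_0-K_j,s_0]$. Since $0\le s_0-s_{j-1}\le K_j/2$, this range contains the chosen test range and is disjoint from the other. The search never inspects group $j$ on its remaining $K_j/2$ rounds. So the expected number of these jobs is

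$$\rho/2+\mathbb E\max\{A_j^0,A_j^1\}=\rho+\tfrac12\mathbb E|Z_j|,\qquad Z_j=A_j^0-A_j^1.$$

The variable $Z_j$ is distributed as a sum of independent symmetric variables with values in $\{-1,0,1\}$. Its variance is $\sigma^2=\rho(1-L/(nK_j))$, and its fourth moment is at most $3\sigma^4+\sigma^2$. Hölder's inequality gives

$$\mathbb E|Z_j|\ge\frac{(\mathbb EZ_j^2)^{3/2}}{(\mathbb EZ_j^4)^{1/2}}\ge\frac{\sigma^2}{\sqrt{3\sigma^2+1}}.$$

The right side tends to $\rho/\sqrt{3\rho+1}$ as $n\to\infty$.

*Unserved jobs containing $s_0$.* Let $U_j(s)$ count the unserved group-$j$ jobs starting in $(s-K_j,s+2K_j]$. At most $U_j(s_j)$ unserved group-$j$ jobs contain $s_0$.

Condition on $s_m$, and let $j<m$. For every possible value $s$ of $s_j$, the count $U_j(s)$ is determined by round

$$s_m+3K_m-D_j=s_m-K_m-D_{j+1}.$$

The offset $s_j-s_m$ depends only on jobs arriving after round $s_m-K_m/2-D_{j+1}$. It is therefore independent of these counts. The offset is also bounded, and its distribution does not depend on $s_m$. For $j=m$ the offset is zero. Averaging over $s_m$ thus gives $\mathbb EU_j(s_j)=3\rho(1-c_j)+o(1)$ for every $j$.

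At most $L=m\rho$ served jobs contain $s_0$. Summing over the groups, using (3) and taking limits, we find that every achievable $\lambda$ satisfies

$$m\rho\ge m\left(\rho+\frac\rho{2\sqrt{3\rho+1}}-3\rho(1-\lambda)\right).$$

Hence $1-\lambda\ge1/(6\sqrt{24x+1})\ge1/(30\sqrt{1+x})$. ∎

### A.2 From admission rules to mechanisms

A *declaration* of agent $i$ is a nonnegative vector $(q_{i\theta})_{\theta\in M}$ with $\sum_\theta q_{i\theta}\le1$ and $\sum_\theta q_{i\theta}K_\theta\le\alpha_iL$. A *season* consists of $B$ rounds, in each of which the agents take turns in a fixed order. In the *nominal process*, agent $i$ requests shape $\theta$ with probability $q_{i\theta}$ at each of her turns, and otherwise passes. All turns are independent.

An *admission rule* decides on each request at once, based on the requests so far in the season. It accepts only intervals inside the season, and at most $L$ intervals containing any one round.

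**Lemma A.1.** Fix $B$ and $\lambda$. Suppose that for all shares and declarations there is a distribution over deterministic admission rules with the following property. Under the nominal process, it accepts in expectation at least $\lambda Bq_{i\theta}$ requests of each agent $i$ and shape $\theta$. Then $\lambda$ is achievable.

*Proof.* The mechanism collects declarations and then runs $S=\lfloor T/B\rfloor$ seasons. Each season is a walk down the same finite tree. At the root, the principal chooses a deterministic admission rule. Each later level corresponds to a turn, at which the agent chooses a shape or passes. The node reached determines whether her request is accepted. The number $Z$ of nodes does not depend on $T$ or on the declarations.

Let $p(u)$ be the probability of reaching node $u$ under the given distribution of rules and the nominal process. A step into $u$ is *legal* if $u$ has so far been entered fewer than $Sp(u)$ times. The principal takes any legal first step, and replaces every illegal step of an agent by a legal one.

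A legal step always exists. Indeed, the current node $u$ was entered fewer than $Sp(u)$ times in earlier seasons, and the probabilities of its children sum to $p(u)$. In the end, every node $u$ has been entered at most $Sp(u)+1$ times. The counts on each level sum to $S$. So every node is also entered at least $Sp(u)-Z$ times, whatever the agents do.

Alice declares her rates $q_\theta$ from Section 4. She tries to request each wanted demand, and otherwise tries to pass. Fix a node $u$ at which she moves. Her intended steps at successive visits to $u$ are i.i.d. with the declared probabilities; extend this sequence by independent draws to length $S$. By Kolmogorov's inequality, with probability $1-o(1)$, the count of each step in every prefix is within $S^{2/3}$ of its mean.

Let $q_{\min}$ be her least positive step probability, and put $A=\lfloor Sp(u)-Z-S^{2/3}/q_{\min}\rfloor$. Suppose $A>0$. Then $u$ is visited at least $A$ times. On the event above, her first $A$ intended steps lead to each child $u'$ at most $Sp(u')$ times, so they are all legal. Each child is thus entered *as she intended* at least $Sp(u')-o(S)$ times in expectation. This bound is trivial if $A\le0$, and its error is uniform over the others' declarations and strategies.

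Legality is determined before her type is seen. So each intended and accepted request of shape $\theta$ contributes $y_\theta K_\theta$ in expectation. By hypothesis, the nodes at which such a request is accepted have total probability at least $\lambda Bq_\theta$. Her expected utility is therefore at least $\lambda\bar vBS-o(S)=\lambda\bar vT-o(T)$. ∎

### A.3 The admission rule

Let $m=\lfloor\log_2k\rfloor+1\le3\ln k$ and $\varepsilon=\sqrt{m/L}\le\sqrt{3/x}$. If $\varepsilon\ge1/14$, then $x$ is bounded by a constant and the upper bound in Theorem 7.1 is trivial. Otherwise it follows from the next lemma. Below, $C$ denotes absolute constants that may change from line to line.

**Lemma A.2.** If $\varepsilon<1/14$, the hypothesis of Lemma A.1 holds with $B=\lceil\ell/\varepsilon\rceil$ and $\lambda=1-C\varepsilon$.

*Proof.* Fix weights $y_{i\theta}\ge0$, and let an accepted request of agent $i$ and shape $\theta$ earn $y_{i\theta}K_\theta$. There are finitely many deterministic rules. By the minimax theorem, it suffices to find, for every choice of weights, a randomized rule with expected earnings at least

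$$(1-C\varepsilon)\,B\sum_{i,\theta}y_{i\theta}K_\theta q_{i\theta}.\tag{5}$$

*Pools.* Discard the requests whose intervals leave the season. Discard each other request independently with probability $14\varepsilon$. Divide the shapes into $m$ *bands*, each with durations in $[K,2K)$ for a power of two $K$.

Within a band, give the pair $(i,\theta)$ a segment of length $(1-14\varepsilon)q_{i\theta}K_\theta$. Lay these segments end to end along $(0,\mu]$ in order of decreasing weight. Let $y(u)$ be the weight at the point $u$. The values of $\mu$ over all bands sum to at most $(1-14\varepsilon)L$.

Each surviving request picks a uniform point in its segment. It goes to pool $0$ of its band if the point is at most $1/\varepsilon$. It goes to pool $g\ge1$ if the point lies in $(u_g,2u_g]$, where $u_g=2^{g-1}/\varepsilon$. Pool $g\ge1$ exists only if $u_g<\mu$, and we write $\mu_g\le u_g$ for the length of its part of $(0,\mu]$.

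Pool $0$ has capacity $\lceil2/\varepsilon\rceil$. Pool $g\ge1$ has capacity $\lceil\mu_g+\sigma_g\rceil$, where $\sigma_g=(u_g/\varepsilon)^{1/3}\ge1$. Each pool accepts every request that fits within its own capacity.

Summing a geometric series and applying the AM–GM inequality gives

$$\sum_{g\ge1}\sigma_g\le5(\mu/\varepsilon)^{1/3}\le\tfrac53(\varepsilon\mu+2/\varepsilon).$$

A band therefore uses capacity at most $3/\varepsilon+\mu+2\sum_g\sigma_g\le\mu+4\varepsilon\mu+10/\varepsilon$. All bands together use at most $(1-14\varepsilon)L+4\varepsilon L+10m/\varepsilon=L$, so the rule is feasible.

*Fluctuations.* Fix a pool, and set $u_0=1/\varepsilon$. Let $N_s$ count the intervals sent to the pool that contain round $s$, whether accepted or not. For a round $p$, let

$$W_p=\max_{|s-p|<2K}|N_s-\mathbb EN_s|.$$

We claim that in pool $g\ge0$,

$$\mathbb EW_p^4\le Cu_g^2.\tag{6}$$

Let $Y$ count the pool's intervals that meet $(p-2K,p+2K)$. An interval of shape $\theta$ can meet this range in at most $5K_\theta$ positions, so $\mathbb EY\le5u_g$. Since $Y$ is a sum of independent indicators, one per turn, we get $\mathbb EY^2\le30u_g^2$.

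For $s$ in the range, $N_s$ is the number of these intervals starting by $s$, minus the number ending before $s$. Each of the two counts has the form $\sum_e\mathbb 1[\tau_e\le s]$. Here $e$ ranges over turns, the $\tau_e$ are independent, and $\tau_e=\infty$ if the turn contributes no such interval.

By the symmetrization inequality, the largest deviation of such a count from its mean has fourth moment at most

$$16\,\mathbb E\max_s\Big|\sum_e\xi_e\mathbb 1[\tau_e\le s]\Big|^4,$$

where the $\xi_e$ are independent uniform signs. Given the $\tau_e$, these sums are positions of a simple random walk with $Y$ steps. Doob's $L^4$ inequality bounds the display by $16\cdot(4/3)^4\cdot3\,\mathbb EY^2$. This proves (6). The same proof applies if one turn is omitted.

*Rejections in pool $0$.* Condition on a given turn sending a given interval to the pool. The other turns put expected load at most $1/\varepsilon$ on each round. The interval is rejected only if they put load at least $2/\varepsilon$ on one of its rounds. By (6) and Markov's inequality, this has probability at most $C\varepsilon^2$.

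*Rejections in pool $g\ge1$.* Call a round *full* if the pool's capacity in that round is exhausted by the end of the season. Every rejected interval contains a full round. If it also contains $p$, then it contains the nearest full round at or before $p$, or the nearest at or after $p$. That round is at distance less than $2K$ from $p$.

For such a full round $s$, the number of rejected intervals containing $s$ is $N_s$ minus the capacity, which is at most $W_p-\sigma_g$. So the expected number of rejected intervals containing $p$ is at most

$$2\,\mathbb E(W_p-\sigma_g)^+\le\frac{2\,\mathbb EW_p^4}{\sigma_g^3}\le C\varepsilon u_g.$$

All weights in this pool are at most $y(u_g)$. Summing over the $B$ rounds $p$, the pool's expected lost earnings are at most

$$C\varepsilon B\,u_g\,y(u_g)\le2C\varepsilon B\int_{u_g/2}^{u_g}y(u)\,du.$$

These ranges of integration are disjoint. Including pool $0$, a band therefore loses at most $C\varepsilon B\int_0^\mu y$ to rejections. The requests sent to its pools are worth at least $(B-\ell)\int_0^\mu y\ge(1-\varepsilon)B\int_0^\mu y$ in expectation. Finally, the integrals $\int_0^\mu y$ over all bands sum to $(1-14\varepsilon)\sum_{i,\theta}y_{i\theta}K_\theta q_{i\theta}$. This gives (5), and completes the proof of the lemma and of Theorem 7.1. ∎
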